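# Restrictiveness of Learning Strategies Is Undecidable

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

### 1.1 The Taxonomy Problem

A child acquiring a language passes through a succession of grammars, and presumably not every succession is open to her. She might never retreat from a language to a smaller one, or never resume a language she has given up. Such a policy is a *learning strategy*. It is *restrictive* if some collection of languages can be learned, but not by any learner who conforms to it. If children follow a restrictive strategy, then theories of natural language must meet a stronger condition than learnability alone.

For this reason Osherson, Stob, and Weinstein (1982) called for a taxonomy that would tell which strategies are restrictive. The present paper shows that no effective taxonomy exists.

The result holds already for strategies of an elementary kind. A *rule* forbids finitely many finite patterns of inclusion among the languages that a learner conjectures. The two policies just mentioned, which those authors named "caution" and "decisiveness," are rules. A rule cannot mention the data, the target language, the text of a grammar, or whether one conjecture immediately follows another.

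**THEOREM.** *From a finite set $T$ of Wang tiles one can compute a rule $R_T$, obeyed by every cautious machine, such that the following are equivalent.*

(a) *$T$ tiles the plane.*

(b) *$R_T$ is not a restriction on identifiability.*

(c) *$R_T$ is not a restriction on exact identifiability.*

*Hence restrictiveness is undecidable, and the nonrestrictive rules are not recursively enumerable.*

It follows that no finite list of normal forms for learners accounts for all nonrestrictive rules (Section 3.5). We also locate the source of the difficulty. If only infinite languages are to be learned, then a rule is nonrestrictive just in case it follows from caution and decisiveness together, and this is decidable (Section 3.6).

### 1.2 The Taxonomy Problem and Earlier Work

Within the model of Gold (1967), strategies have been classified a few at a time. Conservatism is restrictive (Angluin, 1980), and so is caution (Osherson et al., 1982). Baliga et al. (2008) proved that decisiveness is restrictive, whereas two weakenings of it are not. Carlucci et al. (2006) settled further variants. Kötzing and Palenta (2016) determined the relations among nine strategies. They also examined three weakenings of caution, and found each to be either as restrictive as caution or not restrictive at all. Kötzing and Schirneck (2016) proposed an atlas of such results. Our theorem shows that no algorithm can complete the classification, even for the weakenings of caution.

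We know of no published result on this decision problem. Beros (2014) computes the complexity of learnability when the criterion is fixed and the family of languages varies; here it is the strategy that varies. A result of similar spirit in recursion theory is Kummer's (2006) theorem that Lachlan's enumeration games are undecidable.

Several of our tools are borrowed. The search for a locking sequence goes back to Blum and Blum (1975) and Fulk (1990). Spoiling a conjecture once it is seen to be useless is the "poisoning" technique of Baliga et al. and of Kötzing and Palenta. From Baliga et al. we also take the idea of building a test collection with an oracle for the halting problem, sorting its languages by least missing element.

What is new is a way of making a learner carry out a computation. Rules have no successor relation, and the learner must cope with every identifiable collection, so nothing may be assumed about its environment. We show that two simple prohibitions force any sufficiently powerful learner to arrange its own overgeneralizations along a path. The path supplies one dimension of a grid. The different ways in which numbers can belong to the languages on the path supply the other.

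## 2. PRELIMINARIES

### 2.1 Identifiability

A *language* is a nonempty r.e. subset of $N=\{0,1,2,\dots\}$. A *text* for $L$ is an infinite sequence with range $L$. A *machine* computes a partial function from finite sequences to indices of r.e. sets. $M$ *identifies* $L$ just in case, on every text for $L$, $M$ is defined on all nonempty initial segments and its outputs converge to an index for $L$.

Let $\mathbf L(M)$ be the collection of languages that $M$ identifies. $M$ *identifies* a collection $\mathbf L$ if $\mathbf L\subseteq\mathbf L(M)$, and *exactly identifies* it if $\mathbf L=\mathbf L(M)$.

Call $\rho$ *stable* for $M$ and $L$ if $\mathrm{range}(\rho)\subseteq L$ and $M(\tau)=M(\rho)$ for every extension $\tau$ of $\rho$ with range in $L$. We use two known facts.

1. If $M$ identifies $L$, there is a stable sequence for $M$ and $L$ (Blum and Blum, 1975). On any such sequence $M$ outputs an index for $L$.
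2. For every machine $M$ there is a total machine $M'$ with $\mathbf L(M)\subseteq\mathbf L(M')$. Its outputs are outputs of $M$ or a default index of our choosing (Osherson et al., 1982, Proposition 3.1A and its proof).

### 2.2 Rules and Restrictions

Fix a machine and a text. For a *time* $n\ge1$, let $D_n$ be the set of the first $n$ entries of the text. Let $A_n$ be the set whose index the machine outputs after reading them.

**DEFINITION.** A *rule* is a sentence $\forall n_1\dots\forall n_q\,\varphi$, where $\varphi$ is a Boolean combination of formulas $n_i<n_j$ and $A_{n_i}\subseteq A_{n_j}$. A machine *obeys* the rule just in case the sentence is true on every text, with the variables ranging over the times at which the machine is defined.

A finite conjunction of rules is equivalent to a rule. *Caution* says that there are no $m<n$ with $A_n\subsetneq A_m$. *Decisiveness* says that there are no $l<m<n$ with $A_l=A_n\ne A_m$.

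**DEFINITION.** A rule is a *restriction on identifiability* just in case some identifiable collection is identified by no machine that obeys it. *Restriction on exact identifiability* is defined likewise.

### 2.3 Notation

$W_i$ is the r.e. set with index $i$, and $W_{i,s}$ is the finite part enumerated by stage $s$. $K$ is the halting set. For standard recursion theory see Rogers (1967). Intervals are intervals of $N$. We fix a recursive function $\varepsilon:N\to N$ that takes every value infinitely often.

A *tile set* $T$ consists of tiles $1,\dots,k$ and two binary relations $H,V$ on them. A *tiling* of a region of the grid is a map $\theta$ from that region to the tiles such that
$$(\theta(j,i),\theta(j+1,i))\in H,\qquad(\theta(j,i),\theta(j,i+1))\in V$$
wherever these values are defined.

By König's lemma, $T$ tiles the plane just in case it tiles arbitrarily large squares. In that case it has a tiling of $N\times N$ that is recursive in $K$, since $K$ decides whether a tiling of a finite square extends to all larger squares. Berger (1966) proved it undecidable whether $T$ tiles the plane. The tile sets that fail to do so form an r.e. set, so those that succeed do not.

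## 3. RULES, RESTRICTIVE AND NONRESTRICTIVE

Section 3.1 defines $R_T$. Section 3.2 treats tile sets that do not tile the plane, and Sections 3.3 and 3.4 treat those that do. The remaining subsections draw consequences and consider infinite languages.

### 3.1 The Rule Associated with a Tile Set

*Coding.* Let $T$ have $k$ tiles, and put $p=2k+17$. Each tile $c$ has two binary *code words* of length $p$:
$$\text{plain}(c)=010\,(100)^3(10)^c\,100\,(10)^{k+1-c},$$
$$\text{marked}(c)=100\,(100)^3(10)^c\,100\,(10)^{k+1-c}.$$
A row of a tiling will be written as a string of code words. The location of its marked word will tell which row it is.

**DEFINITION.** A *defect* is a list $(w_1,w_1'),\dots,(w_p,w_p')$ of pairs of binary words of length $2p$ that satisfies at least one of the following.

(D1) For every $j$, the $j$th letter of $w_j$ is 1, and no marked word begins at that letter.

(D2) $w_1$ begins with a marked word, and a marked word begins at one of the letters $2,\dots,p$ of $w_2$.

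(D3) The first half of $w_1$ is a code word for a tile $c$, and the second half is not a code word for any $c'$ with $(c,c')\in H$.

(D4) The first half of $w_1$ and the second half of $w_2$ are marked words, and $w_1',w_2'$ begin with code words for tiles $c,c'$, respectively, with $(c,c')\notin V$.

A set $Y$ of binary sequences *has the defect at* $(a,b)$ if, for each $j$, some member of $Y$ reads $w_j$ starting at position $a$ and $w_j'$ starting at position $b$.

To exhibit a defect it suffices to find the words that the relevant clause mentions, since the others can be read off from members of $Y$.

**LEMMA 3.1A.** *Let $n=(2m+4)p$, and let $Y$ be a set of binary words with positions $1,\dots,n$. Suppose that every position carries a 1 in some member of $Y$, and that $Y$ has no defect at any $(a,b)$ with $2\le a,b\le n-2p$. Then $T$ tiles an $m\times m$ square.*

*Proof.* Call a position *marked* if a marked word begins there in some member of $Y$. Let $2\le a\le n-2p$. For each of the positions $a,\dots,a+p-1$ choose a member with a 1 there. Since (D1) fails, one of these positions is marked.

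Since (D2) also fails, there are marked positions $a_i=a_0+ip$ for $i\le 2m$, where $2\le a_0\le p+1$. Choose $u_i\in Y$ with a marked word at $a_i$.

Since (D3) fails, $u_i$ has a code word at $a_j$ whenever $i\le j\le2m$, and the corresponding tiles $\theta(j,i)$ respect $H$. Since (D4) fails at $(a_i,a_j)$, they respect $V$. Restrict $\theta$ to $0\le i<m\le j<2m$. ∎

Conversely, let $\theta$ be any map from $N\times N$ to the tiles. Put $f=0(10)^{k+8}$ and $g=0(01)^{k+8}$, both of length $p$. Define infinite sequences, with positions $0,1,2,\dots$, by
$$v_0=fff\cdots,\qquad v_1=ggg\cdots,$$
$$v_{i+2}=f^{\,i}\ \text{marked}(\theta(i,i))\ \text{plain}(\theta(i+1,i))\ \text{plain}(\theta(i+2,i))\cdots.$$

**LEMMA 3.1B.** (a) *No $v_i$ contains 11 or 000.*

(b) *Every position carries a 1 in some $v_i$, and no position carries a 1 in both $v_0$ and $v_1$.*

(c) *If $\theta$ is a tiling, then $\{v_i:i\in N\}$ has no defect.*

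*Proof.* Part (a) holds by inspection. The word $f$ has its 1's at offsets $1,3,\dots,p-2$, and $g$ has its 1's at offsets $2,4,\dots,p-1$. Position $ip$ carries a 1 in $v_{i+2}$ and in no other sequence. This gives (b). It also excludes (D1), because a marked word begins at position $ip$ of $v_{i+2}$.

Every code word contains, starting at offset 3, five successive 1's at distances $3,3,3,2$. In the $v_i$ this pattern of distances occurs only at offset 3 of the displayed code words, since every other run of distances equal to 3 has length at most two. So code words occur only where displayed. This excludes (D2), and the tiling conditions exclude (D3) and (D4). ∎

*The rule.* We now express these matters by inclusions among conjectures.

**DEFINITION.** Times $m<n$ are *linked* if $A_m\ne A_n$ and there is $d>n$ such that $A_d$ is a proper subset of both. A *chain* is an increasing list of times, each linked to the next.

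**DEFINITION.** A finite set $I$ of times is *open* if there are times $b<b'$, later than all members of $I$, such that $A_b$ and $A_{b'}$ both include $\bigcup_{n\in I}A_n$, and $A_b\not\subseteq A_{b'}$.

**DEFINITION.** $R_T$ is the conjunction of the following.

(I) There are no $m<d<n<d'$ with $A_d\subsetneq A_m\subseteq A_n$ and $A_{d'}\subsetneq A_n$.

(II) There are no $l<m<n<d$ such that $A_l,A_m,A_n$ are pairwise distinct proper supersets of $A_d$.

(III) Take any defect, and any way of adding one letter at each end of each of its words that yields words $\hat w_j,\hat w_j'$ without 11. Then there are no chains $m_0,\dots,m_{2p+1}$ and $n_0,\dots,n_{2p+1}$ such that, for every $j$, the set
$$\{m_i:\hat w_j(i)=0\}\cup\{n_i:\hat w_j'(i)=0\}$$
is open. The two chains may overlap or interleave.

"Linked" and "open" are existential conditions, and there are finitely many defects. So $R_T$ is a rule, computable from $T$. Every forbidden pattern contains a retreat to a proper subset, so cautious machines obey $R_T$.

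Informally, (I) makes every language from which the learner retreats infinite, and (II) makes neighbors in a chain almost disjoint. Openness reveals that infinitely many numbers lie outside specified members of a chain, and (III) constrains what may be so revealed.

### 3.2 Tile Sets That Do Not Tile the Plane

We construct one identifiable collection $\mathbf L^*$ that serves for all $T$.

**DEFINITION.** A *card* is a triple $(E,Z,i)$, where $E$ is finite, $Z$ is finite or cofinite, both are given explicitly, and $i$ is an index. The card *fits* a set $L$ if $E\subseteq L$ and $Z\cap L=\emptyset$. A list of cards *accepts* a language $L$ if some card fits $L$, and the first that does so has $W_i=L$.

**LEMMA 3.2A.** *The languages accepted by a list of cards enumerated with oracle $K$ form an identifiable collection.*

*Proof.* On an input of length $s$, run the enumeration for $s$ steps with the stage $s$ approximation to $K$. Output the index on the first card that fits the data, or 0 if there is none.

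Suppose $L$ is accepted. The list up to the first card fitting $L$ depends on finitely many oracle answers, so it is reproduced correctly for all large $s$. On a text for $L$, and for all large $s$, each of these cards fits $D_s$ just in case it fits $L$. ∎

*The test collection.* Assign effectively to each $x\ge1$ a triple $(M,n,\sigma)$, consisting of a machine, a number and a finite sequence, so that each triple is assigned infinitely often. Our list dovetails one process for each $x$, using oracle $K$.

Process $x$ first lists the card with $E=[0,x)\cup\{x+1\}$, $Z=\{x\}$, and an index for $N\setminus\{x\}$. It stops unless $\mathrm{range}(\sigma)\subseteq[0,x)$. Otherwise it maintains a finite set $B$ of *banned* numbers, initially $\{x,x+1\}$, and uses the following subroutine.

**Probe$(\alpha,P)$.** Here $P$ is an r.e. set given by an index, and $[0,x)\subseteq\mathrm{range}(\alpha)\subseteq P\setminus B$. Put $X=P\setminus B$. Ask the oracle whether $\alpha$ has a proper extension $\beta$ with
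$$\mathrm{range}(\beta)\subseteq X\quad\text{and}\quad\mathrm{range}(\beta)\subsetneq W_{M(\beta)}.$$

- If so, find such a $\beta$ and let $F=\mathrm{range}(\beta)$. List the card with $E=F$, $Z=N\setminus F$, and an index for $F$. Then search for a proper extension $\gamma$ of $\beta$ with range $F$ and $W_{M(\gamma)}=F$. The oracle decides this condition for each $\gamma$. If one is found, the probe *succeeds* with $(\beta,\gamma)$.
- If not, the probe *fails*. Ask whether $X$ has an element $z\notin\mathrm{range}(\alpha)$. If it has, list the card with $E=[0,x)\cup\{z\}$, $Z=B$, and an index for $X$, and then add $z$ to $B$.

Let $\alpha_0$ be $\sigma$ followed by $0,\dots,x-1$, and let $P_0=N$. For $a=1,\dots,n$ the process does the following.

1. It runs the *main probe* on $(\alpha_{a-1},P_{a-1})$, and stops if this fails. If it succeeds with $(\beta_a,\alpha_a)$, the process sets $P_a=W_{M(\beta_a)}$.
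2. If $a\ge2$, it runs the *side probe* on $(\alpha_a,P_{a-1}\cap P_a)$, and continues whatever the result.

The input conditions of each probe are met, since a number banned by a side probe lies outside $\mathrm{range}(\alpha_a)$.

Let $\mathbf L^*$ be the collection accepted by the list. It is identifiable by Lemma 3.2A.

The language named on each card belongs to $\mathbf L^*$. To see this, note that the card fits its own language, and consider the earlier cards. Cards of process $x$ fit only sets whose least missing element is $x$, so different processes do not interfere. Within a process, the first card and the cards from failed probes require a number that is banned from all later languages. A card from a successful probe fits only the set it names.

In particular, $N\setminus\{x\}\in\mathbf L^*$ for all $x\ge1$. So every finite sequence begins a text for a member of $\mathbf L^*$.

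**LEMMA 3.2B.** *Suppose $M$ identifies $\mathbf L^*$ and obeys* (I) *and* (II). *Then for every $n$ there is a finite sequence on which $M$ produces a chain whose languages $P_1,\dots,P_n$ are infinite, with every $P_{a-1}\cap P_a$ finite $(2\le a\le n)$.*

*Proof.* Consider any process assigned to $M$. The search for $\gamma$ always ends, because $F\in\mathbf L^*$. Moreover, a probe with $P$ infinite succeeds. Otherwise $X$ would be an infinite member of $\mathbf L^*$. On a text for $X$ beginning with $\alpha$, $M$ would eventually conjecture $X$, and this would provide a $\beta$.

Next we show that on any text,
$$m<d\ \text{ and }\ A_d\subsetneq A_m\quad\text{imply that }A_m\text{ is infinite.}\tag{$*$}$$
Suppose $A_m$ is finite. Let $\sigma$ consist of the first $d$ entries of the text, followed by the elements of $A_m$. In a process for $(M,1,\sigma)$ with $x$ large, the first probe succeeds. It extends $\sigma$ so that $M$ conjectures a superset of $A_m$ and then a proper subset of that superset. This violates (I).

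Now take a process for $(M,n,\text{empty sequence})$. By induction, every main probe succeeds, and every $P_a$ is infinite by $(*)$. By (I), the $P_a$ are pairwise distinct. On $\alpha_a$, $M$ conjectures the finite set $\mathrm{range}(\alpha_a)\subseteq P_{a-1}\cap P_a$. So the lengths of $\beta_1,\dots,\beta_n$ form a chain on $\alpha_n$.

Suppose the side probe at step $a$ succeeded with $(\beta,\gamma)$. By (I), $W_{M(\beta)}$ would differ from $P_{a-1}$ and $P_a$. But $W_{M(\gamma)}$ would be a proper subset of all three, contrary to (II). So the side probe fails, and $P_{a-1}\cap P_a$ is finite. ∎

**PROPOSITION 3.2C.** *If some machine identifies $\mathbf L^*$ and obeys $R_T$, then $T$ tiles the plane.*

*Proof.* Given $m$, apply Lemma 3.2B with $n=(2m+4)p$. The *type* of a number $z$ is the binary word $u$ of length $n$ with $u(a)=1$ just in case $z\in P_a$. Let $Y$ be the set of types possessed by infinitely many numbers. Every position carries a 1 in some member of $Y$, and no member contains 11.

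Let $I$ be a set of times in the chain whose languages have a coinfinite union $U$. We can extend the input so as to make $I$ open. Choose $y\ge1$ outside $U$ and outside the data, and continue with a text for $N\setminus\{y\}$ until the machine conjectures that language. Then do the same with a new $y'\ne y$ outside $U$ and outside the data. Carry this out in turn for each of the finitely many such $I$.

Suppose $Y$ had a defect at $(a,b)$, with $2\le a,b\le n-2p$, witnessed by $u_1,\dots,u_p$. Let $\hat w_j$ and $\hat w_j'$ be the parts of $u_j$ on $[a-1,a+2p]$ and $[b-1,b+2p]$. They contain no 11. Infinitely many numbers have type $u_j$, so the languages at the zeros of these two words have a coinfinite union. The corresponding set of times is therefore open. The two segments of the chain then violate (III).

So Lemma 3.1A applies, and $T$ tiles every finite square. ∎

The argument requires obedience only on texts for members of $\mathbf L^*$. It also applies to machines whose conjectures are eventually correct but need not converge to a single index.

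### 3.3 Tile Sets That Tile the Plane

Suppose that $T$ tiles the plane. Let $\theta$ be a tiling of $N\times N$ recursive in $K$. By the limit lemma, $\theta$ is the pointwise limit of a uniformly recursive sequence of maps $\theta_s$ from $N\times N$ to the tiles. Let $v_i$ and $v_i^s$ be the sequences of Section 3.1 formed from $\theta$ and $\theta_s$, respectively. Define uniformly recursive sets
$$X_a=\{z: v^z_{\varepsilon(z)}(a)=1\}.$$

Call $s\ge1$ an *$\ell$-revision* if $\theta_s$ and $\theta_{s-1}$ differ on $[0,\ell]^2$. For each $\ell$ there are finitely many. Positions $a\le\ell$ of the sequences depend only on the tiles in that square. Hence, if $z$ exceeds every $\ell$-revision and $a\le\ell$, then
$$z\in X_a\iff v_{\varepsilon(z)}(a)=1.\tag{$**$}$$
By Lemma 3.1B, every $X_a$ is infinite and $X_a\cap X_{a+1}=\emptyset$. In particular, no $X_a$ is cofinite.

*The machine $M^*$.* Let $M$ be a total machine. Say that a finite set $E$ *upsets $\rho$ by stage $s$* if $M(\tau)\ne M(\rho)$ for some extension $\tau$ of $\rho$, of length at most $s$, whose new entries lie in $E\cap[0,s]$. This relation is decidable, and monotone in $E$ and $s$. Fix an effective enumeration of the nonempty finite sequences.

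$M^*$ issues a conjecture at time 1, and repeats each conjecture until it gives it up. It then issues the next one at once. By padding, conjectures issued at different times receive different indices. Conjectures are of two kinds, *rote* and *trial*.

When certain trials are given up they are recorded as *rash*, before the next conjecture is issued. Each rash trial has a *level* $a$, a *threshold* $h$, and a language
$$F\cup\big(X_a\cap[h,\infty)\big),\qquad F\subseteq[0,h),$$
all explicitly known. It is *live* at time $n$ if its language includes $D_n$.

Suppose a conjecture is to be issued at time $m$.

**Rote conjectures.** If at least two rash trials are live, $M^*$ conjectures $D_m$. It gives this up at the first $n$ with $D_n\ne D_m$.

**Trials.** Otherwise $M^*$ issues a trial, with the following parameters.

- $\rho$ is the first sequence with range in $D_m$ that $D_m$ does not upset by stage $m$. One exists, since the input itself qualifies.
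- The level $a$ is 0 if no rash trial is live. Otherwise it is one more than the level of the live one.
- $\ell$ and $h^*$ are the greatest level and the greatest threshold on record, or 0 if the record is empty.
- $r$ is the least number that exceeds all $\ell$-revisions $s\le m$ and is such that $\varepsilon$ takes both values 0 and 1 on $[h^*,r)$.

Put $G_m=D_m$, and for $s>m$ put
$$G_s=D_m\cup\big(W_{M(\rho),s}\setminus[0,r)\big).$$
The trial *collapses* at the least $s>m$, if any, such that

(i) $G_s$ upsets $\rho$ by stage $s$, or

(ii) $a=0$ and $s$ is an $\ell$-revision.

If the trial never collapses, its language is $\bigcup_sG_s$.

If it collapses at $s$, put $F=G_{s-1}$. Let $h$ be the least number greater than $s$, $r$ and $\max F$ such that every rash trial on record at time $m$ has an element strictly between $\max F$ and $h$. This number can be found, because those languages are infinite and decidable. The language of the trial is then $F\cup(X_a\cap[h,\infty))$.

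An index for the language of the trial is computable at time $m$: enumerate the sets $G_s$ until a collapse is detected, and then enumerate the tail.

$M^*$ gives up the trial at the first time $n>m$ at which one of three things happens:

- the trial collapses at $n$;
- $D_n$ upsets $\rho$ by stage $n$;
- $D_n\setminus D_m$ has an element below $r$.

The trial is recorded as rash just in case the first of these holds at $n$. A trial that collapses only after it has been given up is not rash.

This defines a total machine. Every conjecture includes the data available when it is issued.

**LEMMA 3.3A.** *On every text the following hold.*

(a) *At most two rash trials are live at any time. If two are, the later has level one more than the earlier, and their languages have finite intersection.*

(b) *If a conjecture is given up at time $n$ and is not rash, its language does not include $D_n$.*

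(c) *If $m<d$ and $A_d\subsetneq A_m$, then the conjecture held at $m$ is a rash trial. It is on record and live when the conjecture held at $d$ is issued.*

*Proof.* (a) If two rash trials are live, the earlier was live when the later was issued. It was then the only live one, since otherwise a rote conjecture would have been issued. This gives the bound and the relation between the levels. The intersection is finite because $X_a\cap X_{a+1}=\emptyset$.

(b) This is clear for rote conjectures. Consider a trial, issued at $m$, that has not collapsed by $n$. Any tail it later acquires lies above $n$ and $r$. So if $D_n\setminus D_m$ has an element below $r$, that element is missing from the language.

Otherwise $E=D_n\cap[0,n]$ upsets $\rho$ by stage $n$. If the language included $E$, then $E\subseteq G_s$ for some $s\ge n$ that precedes any collapse. But then (i) would hold at $s$, a contradiction.

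(c) The conjecture held at $d$ includes the data at the time of its issue, and hence so does $A_m$. By that time the conjecture held at $m$ has been given up. Apply (b). ∎

**LEMMA 3.3B.** $\mathbf L(M)\subseteq\mathbf L(M^*)$.

*Proof.* Fix a text for $L\in\mathbf L(M)$. We first check that a conjecture held forever is correct. For a rote conjecture this is clear. If a trial issued at $m$ is held forever, then it never collapses, $\rho$ is stable for $M$ and $L$, and $L\cap[0,r)\subseteq D_m$. Its language is therefore $D_m\cup(L\setminus[0,r))=L$.

It remains to show that only finitely many conjectures are issued. From some time $m_0$ on, the sequence $\rho$ chosen for a trial is the first stable sequence for $M$ and $L$. For such a trial, every $G_s$ and every $D_n$ is a subset of $L$, so none upsets $\rho$. It can collapse only by (ii), and then its level is 0.

Hence $\ell$ is the same for all trials issued after $m_0$. Those issued after the last $\ell$-revision never collapse. So the record is eventually constant, and so is $r$. Thereafter a trial is given up only when a new datum below $r$ appears. Thus finitely many trials are issued.

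A rote conjecture is issued only when the data lie within two rash trials. By Lemma 3.3A(a) this confines the data to one of finitely many finite sets. Different rote conjectures are issued on different data sets, so these too are finite in number. ∎

**LEMMA 3.3C.** *Let $I$ be an open set of times at which $M^*$ holds rash trials. Then some $v_i$ is 0 at the levels of all these trials.*

*Proof.* Suppose not. Let $U$ be the union of their languages. By $(**)$, $U$ is cofinite. Let $b<b'$ witness that $I$ is open.

Since $A_b$ is cofinite, the conjecture held at $b$ is a trial that never collapses. It was therefore issued, at some time $m$, when all the trials of $I$ were on record. Its parameters $\ell$ and $h^*$ bound their levels and thresholds, and
$$A_b\cap[0,r)\subseteq D_m.$$

Suppose first that its level is positive. Then some rash trial, of level $a$ say, is live at $m$. Take $z_0,z_1\in[h^*,r)$ with $\varepsilon(z_0)=0$ and $\varepsilon(z_1)=1$. The sequences $v_0,v_1$ do not depend on the tiling, and by supposition each has a 1 at the level of some trial of $I$. So $z_0,z_1\in U\subseteq A_b$, and hence $z_0,z_1\in D_m$. They therefore belong to the live trial. Being at least $h^*$, both lie in $X_a$. Thus $v_0(a)=v_1(a)=1$, contrary to Lemma 3.1B(b).

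So its level is 0. Since it never collapses, there is no $\ell$-revision after $m$. Thus $r$ exceeds $h^*$ and every $\ell$-revision, and $(**)$ gives $[r,\infty)\subseteq U$. But then $A_b\subseteq D_m\cup U\subseteq A_{b'}$, contrary to the choice of $b$ and $b'$. ∎

Informally, when earlier conjectures leave only finitely many numbers uncovered, $M^*$ does not accept any of those numbers until it has seen them.

**PROPOSITION 3.3D.** *If $T$ tiles the plane, then every identifiable collection is identified by a total machine that obeys $R_T$.*

*Proof.* Let a total machine $M$ identify the collection. By Lemma 3.3B, $M^*$ identifies it as well. We check the three clauses of $R_T$.

In a pattern forbidden by (I), Lemma 3.3A(c) shows that the conjectures held at $m$ and $n$ are rash trials, and that the first is on record when the second is issued. The threshold of the second was chosen so that $A_m\not\subseteq A_n$. So the pattern does not occur.

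A pattern forbidden by (II) would require three rash trials to be live at once, which is impossible.

Consider a pattern forbidden by (III). By Lemma 3.3A(a) and (c), linked times carry rash trials of consecutive levels. So the two chains carry levels $a,\dots,a+2p+1$ and $b,\dots,b+2p+1$, for some $a$ and $b$.

Fix $j$, and lay $\hat w_j$ and $\hat w_j'$ along these two intervals. By Lemma 3.3C, some $v_i$ is 0 wherever either word is 0. Every 1 of $w_j$ or $w_j'$ is flanked by two 0's in the extended word, and $v_i$ contains no 000. So $v_i$ is 1 at these places. Thus $v_i$ reads $w_j$ starting at $a+1$ and $w_j'$ starting at $b+1$.

As this holds for every $j$, the set $\{v_i:i\in N\}$ has a defect, contrary to Lemma 3.1B(c). ∎

### 3.4 Exact Identifiability

$M^*$ may identify more languages than $M$ does. Rules cannot distinguish equivalent indices, so the surplus can be removed by padding. The use of $\Pi^1_1$ index sets for this purpose comes from Osherson, Stob, and Weinstein (1986).

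**PROPOSITION 3.4A.** *If $T$ tiles the plane, then for every machine $M_0$ there is a machine $M'$ that obeys $R_T$ and has $\mathbf L(M')=\mathbf L(M_0)$.*

*Proof.* Form $M^*$ from a total machine that identifies $\mathbf L(M_0)$. Let pad be a one-one recursive function with $W_{\mathrm{pad}(i,c)}=W_i$. We put
$$M'(\sigma)=\mathrm{pad}(M^*(\sigma),c(\sigma))$$
for a partial recursive counter $c$ defined below. Then $M'$ obeys $R_T$. It identifies $L$ just in case $M^*$ does and $c$ is defined and converges on every text for $L$.

*Constant inputs.* Let $\sigma$ consist of $n$ copies of $x$. Consider the statement that, for some index $i$ for $\{x\}$, $M_0$ outputs nothing but $i$ on all sufficiently long strings of $x$'s. This statement is $\Sigma^0_2$ in $x$. So there is a recursive function $c_0(x,n)$, nondecreasing in $n$, that is bounded in $n$ just in case the statement is true.

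Put $c(\sigma)=c_0(x,n)$ if $M_0(\sigma)$ is defined, and leave it undefined otherwise. Then $M'$ and $M_0$ identify the same singletons. If $c(\sigma)$ is undefined, $M_0$ identifies no language containing $x$, so nothing is lost.

*Other inputs.* The set $J=\{i:W_i\in\mathbf L(M_0)\}$ is $\Pi^1_1$. By Kleene's normal form there are uniformly recursive nonempty trees $S_i$ of finite sequences such that $i\in J$ just in case $S_i$ has no infinite path.

Let $i=M^*(\sigma)$ have been issued at time $m$. Divide the entries of $\sigma$ after time $m$ into maximal constant stretches. Let $l_1,\dots,l_q$ be the lengths of all but the last. Let $c(\sigma)$ be the greatest $j\le q$ with $(l_1-1,\dots,l_j-1)\in S_i$.

Let $L\in\mathbf L(M^*)$ have at least two elements. On any text for $L$, $M^*$ issues at some time $m$ an index $i$ for $L$ and holds it forever.

If $L\in\mathbf L(M_0)$, then $S_i$ has no infinite path, so $c$ converges.

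If $L\notin\mathbf L(M_0)$, then $S_i$ has an infinite path. Replace the text after time $m$ by a text for $L$ whose stretch lengths, each reduced by 1, follow that path. Whether $M^*$ ever gives up a conjecture depends only on the conjecture's parameters and the range of the text, so it still holds $i$ forever. But $c$ now diverges, and $M'$ does not identify $L$. ∎

### 3.5 Consequences for the Taxonomy

*Proof of the Theorem.* If $T$ tiles the plane, Propositions 3.3D and 3.4A give (b) and (c).

If it does not, then by Proposition 3.2C no machine obeying $R_T$ identifies $\mathbf L^*$, so (b) fails. Let $M$ identify $\mathbf L^*$. Then $\mathbf L(M)$ is exactly identifiable and includes $\mathbf L^*$, so (c) fails as well.

The final assertion follows from Berger's theorem. ∎

The following corollaries hold for both notions of restriction.

**COROLLARY 3.5A.** *Suppose that a recursively axiomatized theory proves only true statements of the form "$R$ is nonrestrictive." Then it fails to prove this of some nonrestrictive weakening of caution.*

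*Proof.* Otherwise the tile sets that tile the plane could be enumerated by searching for proofs. ∎

Next we ask which nonrestrictive rules can be imposed together. Every conceivable answer occurs.

**COROLLARY 3.5B.** *Let $\Delta$ be a nonempty family of subsets of $\{1,\dots,q\}$, closed under subsets. There are rules $R_1,\dots,R_q$ such that, for nonempty $J$, the conjunction of the $R_i$ with $i\in J$ is nonrestrictive just in case $J\in\Delta$.*

*Proof.* Take the members of $\Delta$ as tiles. Let $V$ contain all pairs, and let $H_i=\{(c,c):i\in c\}$. Let $R_i$ be the rule associated with $(H_i,V)$.

A word is a code word for at most one tile. So the defects for $\bigcap_{i\in J}H_i$ are exactly those that are defects for some $H_i$ with $i\in J$. The conjunction is therefore the rule associated with $(\bigcap_{i\in J}H_i,V)$. This tile set tiles the plane just in case some $c\in\Delta$ includes $J$. ∎

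Call an arbitrary set of machines a *normal form* if it is nonrestrictive as a strategy.

**COROLLARY 3.5C.** *There is no finite list of normal forms such that each nonrestrictive rule is obeyed by all the machines in one of them.*

*Proof.* By Corollary 3.5B there are arbitrarily many nonrestrictive rules, any two of which are jointly restrictive. No normal form serves for two of them. ∎

### 3.6 Infinite Languages

The collection $\mathbf L^*$ uses finite languages to force retreats. Natural languages are usually taken to be infinite, and for collections of infinite languages there is a complete taxonomy of rules. Recall that a machine is *nontrivial* if it conjectures only infinite languages.

**PROPOSITION 3.6A.** *For a rule $R$ the following are equivalent, and it is decidable whether they hold.*

(a) *Every identifiable collection of infinite languages is identified by a machine that obeys $R$.*

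(b) *Every collection identified by a nontrivial machine is identified by a total, nontrivial machine that obeys $R$.*

(c) *$R$ is true of every sequence of sets $A_1,A_2,\dots$ that satisfies caution and decisiveness.*

The implication from (c) to (a) is in substance the known fact that conservatism does not restrict the learning of infinite languages (combine Osherson et al., 1986, with Kinber and Stephan, 1995).

*Proof.* Assume (c), and let a total machine $M$ identify the given collection. For (a), put $X=\emptyset$.

For (b), take $M$ nontrivial, and let $\rho_0,\rho_1,\dots$ list the nonempty sequences. Choose effectively $z_0<z_1<\cdots$ with $z_{2j}\in W_{M(\rho_{\varepsilon(j)})}$, and put $X=\{z_1,z_3,\dots\}$. This set is infinite and recursive.

In both cases, every language in the collection has infinitely many elements outside $X$.

Simplify $M^*$ as follows. It issues only trials, with $r=0$ and without clause (ii). A trial that collapses at $s$ has language $G_{s-1}\cup(X\cap(s,\infty))$. A trial is given up at $n$ in two cases: it has not collapsed by $n$ and $D_n$ upsets $\rho$ by stage $n$; or it has collapsed by $n$ and its language does not include $D_n$.

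As in Lemma 3.3A(b), a conjecture is given up only when it fails to include the data. So no later conjecture is a subset of an earlier one, and the machine obeys $R$ by (c). In case (b) it is nontrivial.

On a text for a language in the collection, every trial that collapses is eventually given up. So a trial held forever is correct. A trial based on the first stable sequence is held forever, and hence the machine identifies the collection.

Now assume that (c) fails. Let $B_1,\dots,B_q$ be the distinct sets at the times witnessing the failure, in order of appearance. By decisiveness, witnessing times with the same set are adjacent among the witnessing times. By caution, $B_i\subseteq B_j$ implies $i\le j$.

Take disjoint infinite recursive sets $C_1,\dots,C_q$ of odd numbers. For even $x\ge2$, let $j(x)\in\{1,\dots,q\}$ be congruent to $x/2$ modulo $q$, and put
$$L_x=[0,x)\cup\bigcup\{C_i:B_i\subseteq B_{j(x)}\}.$$
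A nontrivial machine identifies all the $L_x$, by taking for $x$ the least positive even number not yet seen.

Any machine that identifies them can be led to conjecture $L_{x_1},\dots,L_{x_q}$ in turn, each for as long as we please. Choose each $x_i$ with $j(x_i)=i$, and larger than the preceding data and the preceding choices. Then $L_{x_i}\subseteq L_{x_j}$ just in case $B_i\subseteq B_j$. So the machine violates $R$, and both (a) and (b) fail.

Finally, (c) can be checked by inspecting the finitely many patterns of order and inclusion on the variables of $R$. ∎

## 4. CONCLUSION

A hypothesis about children's strategies strengthens the learnability condition on linguistic theory only if the strategy is restrictive. We have seen that no algorithm determines when this is so. The obstacle is present for a single fixed collection of languages, and for strategies that merely forbid finitely many patterns of inclusion among conjectures. It disappears when all the languages to be learned are infinite. There the nonrestrictive rules are exactly the consequences of caution and decisiveness, and this remains true if learners are required to be total and nontrivial.

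Two questions remain open. Our reduction shows that the set of nonrestrictive rules is $\Pi^0_1$-hard, but does not determine its exact complexity. And the adequacy condition proposed by Osherson et al. (1982) requires limited memory as well as totality and nontriviality. We do not know whether Proposition 3.6A extends to such learners.

## REFERENCES

ANGLUIN, D. (1980), Inductive inference of formal languages from positive data, *Inform. and Control* **45**, 117–135.

BALIGA, G., CASE, J., MERKLE, W., STEPHAN, F., AND WIEHAGEN, R. (2008), When unlearning helps, *Inform. and Comput.* **206**, 694–709.

BERGER, R. (1966), The undecidability of the domino problem, *Mem. Amer. Math. Soc.* **66**.

BEROS, A. (2014), Learning theory in the arithmetic hierarchy, *J. Symbolic Logic* **79**; arXiv:1302.7069.

BLUM, L., AND BLUM, M. (1975), Toward a mathematical theory of inductive inference, *Inform. and Control* **28**, 125–155.

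CARLUCCI, L., JAIN, S., KINBER, E., AND STEPHAN, F. (2006), Variations on U-shaped learning, *Inform. and Comput.* **204**, 1264–1294.

FULK, M. (1990), Prudence and other conditions on formal language learning, *Inform. and Comput.* **85**, 1–11.

GOLD, E. M. (1967), Language identification in the limit, *Inform. and Control* **10**, 447–474.

KINBER, E., AND STEPHAN, F. (1995), Language learning from texts: Mindchanges, limited memory, and monotonicity, *Inform. and Comput.* **123**, 224–241.

KÖTZING, T., AND PALENTA, R. (2016), A map of update constraints in inductive inference, *Theoret. Comput. Sci.* **650**, 4–24; arXiv:1404.7527.

KÖTZING, T., AND SCHIRNECK, M. (2016), Towards an atlas of computational learning theory, in "Proceedings, STACS 2016."

KUMMER, M. (2006), The complexity of recursion theoretic games, *Trans. Amer. Math. Soc.* **358**, 59–86.

OSHERSON, D., STOB, M., AND WEINSTEIN, S. (1982), Learning strategies, *Inform. and Control* **53**, 32–51.

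OSHERSON, D., STOB, M., AND WEINSTEIN, S. (1986), "Systems That Learn," MIT Press, Cambridge, Mass.

ROGERS, H. (1967), "Theory of Recursive Functions and Effective Computability," McGraw-Hill, New York.
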